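# A variational principle for strict minimizers of order $k$, and the constraint sets on which it holds

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the closed bounded subsets $Q$ of a Banach space on which every proper lower semicontinuous function, bounded from below, acquires a strict minimizer of order $k$ after an arbitrarily small linear perturbation. For convex $Q$, this happens if and only if, for some constant $L$, all equally distributed, finitely valued random vectors $Y,Z$ in $Q$ satisfy $\mathbb E\|Z-Y\|^k\le L\,\mathbb E\|\mathbb E(Z|Y)-Y\|$. For general $Q$, it happens if and only if the conclusion of Stegall's principle holds on $Q$ and every nonempty closed subset has a nonempty relatively open part satisfying such an inequality. For compact $Q\subset\mathbb R^n$ we obtain an alternative. Either, for every objective, almost every perturbation makes all local minimizers strict of order $k$, or, for some objective, no perturbation produces such a minimizer. The admissible orders are $k\ge2$ for the probability measures on a cube with the Wasserstein distance $W_1$, and $k>2$ for an entropy ball of $L^1$. For a compact subset of the line, the threshold is one plus its packing dimension.

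**Keywords** Strict minimizer of higher order · Variational principle · Linear perturbation · Markov chain

Let $X$ be a real Banach space, $Q\subset X$ and $k\ge1$ a real number. A point $x_0\in Q$ at which $f:Q\to\mathbb R\cup\{+\infty\}$ is finite is a *strict local minimizer of order $k$* if there are $\alpha>0$ and a neighborhood $U$ of $x_0$ such that
$$f(x)\ge f(x_0)+\alpha\|x-x_0\|^k\qquad\forall x\in Q\cap U .$$
When $U=X$ can be taken, we speak of a *global strict minimizer of order $k$*.

Such minimizers appear in the convergence theory of Cromme (1978) and in the stability theory of Auslender (1984). Domínguez Corella and Lê (2024) relate them to stability under linear perturbations in Banach spaces. Studniarski (1986) and Ward (1994) characterized them by directional derivatives in finite dimension. Jiménez and Novo (2008) considered a cone constraint together with an arbitrary set constraint $Q$. Their necessary conditions hold in every normed space, while their sufficient conditions require finite dimension.

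Jiménez and Novo point out that the derivatives and tangent cones in these tests are hard to compute. This suggests asking when the conclusion comes for free. On which sets $Q$ can order $k$ be obtained for every objective by passing to a problem
$$\operatorname{Min}\{f(x)-\langle v,x\rangle : x\in Q\}\tag{1}$$
with $v\in X^*$ arbitrarily small?

If no rate of growth is prescribed, the answer for closed bounded convex sets is the Radon–Nikodým property (Phelps 1974; Bourgain 1977; Stegall 1978). The results with a rate that we know concern the whole space.

- In $\mathbb R^n$, order two for almost every $v$ follows from Alexandrov's theorem. See Drusvyatskiy et al. (2016) for finer semialgebraic results.
- If the norm has modulus of convexity of power type $k$, order $k$ follows from the principles of Stegall (1978) or of Borwein and Preiss (1987).
- Fabian (1985) studied the dual question for $k=2$. Wang (2026) recently proved that martingale type 2 characterizes the spaces in which every continuous concave function on an open convex set has a proximal subgradient. This is essentially the dual form of the case where $k=2$ and $Q$ is a ball, and it is the closest earlier result.

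In this paper, we answer the question for every $k\ge1$ and every closed bounded set in any Banach space. The answer is governed by the inequality
$$\mathbb E\|Z-Y\|^k\le L\;\mathbb E\big\|\mathbb E(Z|Y)-Y\big\|,\tag{2}$$
required for all finitely valued random vectors $Y,Z$ in the set that have the same law. It says that the steps of a stationary Markov chain are controlled by its drift.

For convex sets, (2) is necessary and sufficient (Theorem 3.4). For nonconvex sets, the criterion is a hereditary local form of (2) together with the conclusion of Stegall's principle (Theorem 3.3). For compact subsets of $\mathbb R^n$, the dense set of perturbations becomes a set of full measure (Theorem 3.5).

Pisier (1975) characterized power type convexity of spaces by martingales, and Raja (2008) studied convex sets carrying uniformly convex functions. One might therefore expect the criterion to be a bound on the $k$-variation of martingales in $Q$. Example 4.4 shows that this is false. A different Markov chain inequality, also tied to uniform convexity of spaces, appears in Mendel and Naor (2013).

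Our proofs use several classical devices: Rockafellar's (1966) potential for cyclically monotone maps, the Poisson equation of a finite Markov chain, the successive perturbations of Bourgain and Stegall, and a volume comparison in the spirit of Jensen (1988).

## 1 Notations and preliminaries

Throughout, $Q$ is a nonempty closed bounded subset of $X$. We write $B(x,r)$ for an open ball, and $I_A$ for the function equal to $0$ on $A$ and to $+\infty$ elsewhere. Let $\mathcal F(Q)$ be the class of proper lower semicontinuous functions $Q\to\mathbb R\cup\{+\infty\}$ that are bounded from below. An element $v\in X^*$ is called a *tilt*, and $f_v=f-\langle v,\cdot\rangle$.

Minimizers are always understood to have finite value. A minimizer is *strong* if every minimizing sequence converges to it.

**Definition 1.1** (a) $Q$ has property $(S)$ if, for each $f\in\mathcal F(Q)$, the tilts $v$ for which $f_v$ has a strong minimizer are dense in $X^*$.

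(b) $Q$ has property $(S_k)$ if, for each $f\in\mathcal F(Q)$, the tilts $v$ for which $f_v$ has a global strict minimizer of order $k$ are dense in $X^*$.

Clearly $(S_k)$ implies $(S)$. By Stegall (1978), $(S)$ holds whenever the closed convex hull of $Q$ has the Radon–Nikodým property. This is the case if $Q$ is compact or $X$ is reflexive.

**Definition 1.2** (a) A bounded set $A\subset X$ is *$k$-liftable*, with constant $L>0$, if there are maps $\varphi:A\to\mathbb R$ and $s:A\to X^*$ such that $\|s(x)\|\le L$ and
$$\varphi(y)-\varphi(x)-\langle s(x),y-x\rangle\ge\|y-x\|^k\qquad\forall x,y\in A.\tag{3}$$

(b) $Q$ is *$k$-scattered* if every nonempty closed subset of $Q$ has a nonempty relatively open subset that is $k$-liftable.

By (3), $\varphi$ is $L$-Lipschitz. To prove liftability it suffices to obtain (3) with a positive factor on the right-hand side.

Inequality (2) on $A$ can be written as follows. For every finite $F\subset A$ and every probability $p$ on $F\times F$ with equal marginals,
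$$\sum_{x,y}p(x,y)\|y-x\|^k\le L\sum_x\Big\|\sum_yp(x,y)(y-x)\Big\|.\tag{4}$$

**Proposition 1.3** *A nonempty bounded set $A$ is $k$-liftable with constant $L$ if and only if (2) holds on $A$ with the same constant.*

*Proof* Assume (3), put $x=Y$ and $y=Z$, and take expectations. Since $\mathbb E\varphi(Z)=\mathbb E\varphi(Y)$, we get
$$\mathbb E\|Z-Y\|^k\le-\mathbb E\langle s(Y),\mathbb E(Z|Y)-Y\rangle ,$$
which gives (2).

Conversely, assume (4). Let $\Sigma$ be the set of maps from $A$ into the closed ball of radius $L$ of $X^*$. It is convex, and compact for pointwise weak$^*$ convergence. For $s\in\Sigma$ define the weight
$$w_s(x,y)=\langle s(x),y-x\rangle+\|y-x\|^k .$$
Fix a finite set $F\subset A$. By (4), $\min_{s\in\Sigma}\sum p(x,y)w_s(x,y)\le0$ for every probability $p$ on $F\times F$ with equal marginals. These $p$ form a compact convex set, and the sum is affine and continuous in each of $p$ and $s$. By the minimax theorem, a single $s$ works for all $p$.

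The uniform measure on the edges of a cycle has equal marginals. Hence, for this $s$, every cycle in $F$ has total weight at most $0$. The maps $s$ with this property form a nonempty closed subset of $\Sigma$, which decreases as $F$ grows. By compactness, there is $s\in\Sigma$ for which every cycle in $A$ has weight at most $0$.

Fix $a\in A$, and let $\varphi(y)$ be the supremum of the weights of the finite chains in $A$ from $a$ to $y$. Closing a chain gives $\varphi(y)\le-w_s(y,a)<+\infty$. Extending a chain gives $\varphi(y)\ge\varphi(x)+w_s(x,y)$, which is (3). □

**Lemma 1.4**

(i) *Subsets, translates, dilates and closures of $k$-liftable sets are $k$-liftable. A $k$-liftable set is $k'$-liftable for $k'\ge k$.*

(ii) *If $Q$ is convex, it is $k$-scattered if and only if it is $k$-liftable.*

(iii) *If $Q$ is separable, it is $k$-scattered if and only if it is a countable union of closed $k$-liftable sets.*

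*Proof* (i) Closures are handled by (4), whose two sides are continuous in the points of $F$. The other assertions follow from (3) and boundedness.

(ii) A nonempty relatively open subset of $Q$ contains $x+\lambda(Q-x)$ for some $x\in Q$ and $\lambda>0$. Now apply (i).

(iii) The "if" part follows from Baire's theorem. For the converse, let $U$ be the union of all relatively open subsets of $Q$ that are countable unions of $k$-liftable sets. By the Lindelöf property, $U$ is itself such a union.

If $Q\setminus U$ were nonempty, there would be an open set $V$ with $V\cap(Q\setminus U)$ nonempty and $k$-liftable. Then $V\cap Q\subset U$ by the definition of $U$, which is impossible. So $U=Q$, and we pass to closures by (i). □

## 2 Necessary conditions

We first turn a Markov chain that violates (2) into an objective on a finite set. We then place such objectives at all scales.

**Lemma 2.1** *Suppose that (2) fails on $A$ with the constant $L$. Then there are a finite set $F\subset A$ of diameter $r>0$, a function $h:F\to[0,2Lr]$ and $\eta>0$ with the following property. For every $x\in F$ and every $v$ with $\|v\|\le L$, there is $y\in F$ such that*
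$$h(y)-h(x)-\langle v,y-x\rangle\le\|y-x\|^k-\eta .\tag{5}$$

*Proof* Let $p$ violate (4), and let $\pi$ be its marginal. On the support of $\pi$, consider the Markov matrix $P(x,y)=p(x,y)/\pi(x)$ and the function
$$c(x)=L\Big\|\sum_yP(x,y)(y-x)\Big\|-\sum_yP(x,y)\|y-x\|^k .$$
The mean of $c$ with respect to $\pi$ is negative.

Since $\pi$ is stationary, its support is a disjoint union of closed irreducible classes. On one of them, say $F$, the mean of $c$ for the normalized restriction of $\pi$ is $-\gamma<0$. This class has at least two points, because $c$ vanishes at an absorbing state.

By irreducibility, the range of $I-P$ on $\mathbb R^F$ consists of all functions with mean zero. So there is $f:F\to\mathbb R$ with $f-Pf=c+\gamma$ and $\min f=0$. For $x\in F$ and $\|v\|\le L$,
$$\sum_yP(x,y)\big[f(y)-f(x)-\langle v,y-x\rangle-\|y-x\|^k\big]\le (Pf-f)(x)+c(x)=-\gamma .$$
Thus $f$ satisfies (5) with $\gamma$ in place of $\eta$.

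It remains to truncate. Put $h=\min\{f,2Lr\}$ and $\eta=\min\{\gamma,Lr\}$. If $f(x)\le2Lr$, then $h(x)=f(x)$ and $h\le f$, so the same $y$ works. Otherwise take $y$ with $f(y)=0$. The left-hand side of (5) is then at most $-2Lr+Lr\le-\eta$. □

**Theorem 2.2** *If $Q$ is not $k$-scattered, there are a nonempty compact set $K\subset Q$ and a continuous function $f:K\to\mathbb R$ such that, for every $v\in X^*$, the function $f_v$ has no strict local minimizer of order $k$ on $K$.*

*Proof* There is a nonempty closed set $A\subset Q$ such that $A\cap B(z,r)$ is not $k$-liftable for any $z\in A$ and $r>0$. We construct finite sets $F_n\subset A$, starting with a singleton $F_0$.

Suppose that $F_{n-1}$ and a radius $r_n>0$ have been chosen. For each $z\in F_{n-1}$, Proposition 1.3 allows us to apply Lemma 2.1 to $A\cap B(z,r_n)$ with $L=n^2$. Dividing the resulting function by $n$, we obtain a finite set $F(z)\subset A\cap B(z,r_n)$ and a function $h_z:F(z)\to[0,4nr_n]$.

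There is $\eta_n>0$, common to the finitely many $z$, such that for all $x\in F(z)$ and $\|v\|\le n$ some $y\in F(z)$ satisfies
$$h_z(y)-h_z(x)-\langle v,y-x\rangle\le\frac1n\|y-x\|^k-\eta_n .\tag{6}$$
Necessarily $y\ne x$. Let $F_n$ be the union of the sets $F(z)$, and let $\sigma_n$ be the least distance between two distinct points of $F_n$.

Each $r_m$ is chosen after the $\sigma_n$ and $\eta_n$ with $n<m$. We can therefore arrange that
$$\sum_{m>n}r_m\le\frac{\sigma_n}3,\qquad\sum_{m>n}6mr_m\le\eta_n\qquad\forall n\ge1.\tag{7}$$

A *branch* is a sequence $(x_n)$ with $x_0\in F_0$ and $x_n\in F(x_{n-1})$. The branches form a compact space for the product topology. By (7), each branch converges to a point of $A$, the limit depends continuously on the branch, and distinct branches have distinct limits. So the set $K$ of limits is compact and homeomorphic to the space of branches. The formula
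$$f(\lim x_n)=\sum_{n\ge1}h_{x_{n-1}}(x_n)$$
defines a continuous function on $K$.

Fix $x=\lim x_m\in K$, a tilt $v$, and an integer $n\ge\max\{1,\|v\|\}$. Apply (6) at $x_n$ to get $y_n\in F(x_{n-1})$. Extend $x_0,\dots,x_{n-1},y_n$ to a branch, with limit $y$.

The terms of index $m>n$ contribute at most $\sum_{m>n}4mr_m$ to $f(y)-f(x)$. Replacing $y_n-x_n$ by $y-x$ changes the linear term by at most $2n\sum_{m>n}r_m$. Hence (6) and (7) give
$$f_v(y)-f_v(x)\le\frac1n\|y_n-x_n\|^k .$$
By (7) again,
$$0<\frac13\|y_n-x_n\|\le\|y-x\|\le2\sum_{m\ge n}r_m .$$
Therefore $f_v(y)-f_v(x)\le 3^kn^{-1}\|y-x\|^k$, with $y\neq x$ and $y\to x$ as $n\to\infty$. So $x$ is not a strict local minimizer of order $k$. □

When $Q$ is convex, the obstruction already appears in convex programs, and for $k\ge2$ in programs with a linear objective.

**Theorem 2.3** *Let $Q$ be convex and not $k$-liftable.*

(i) *There is a convex $1$-Lipschitz function $\psi:X\to\mathbb R$ such that no $\psi_v$ with $\|v\|\le1$ has a strict local minimizer of order $k$ on $Q$.*

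(ii) *If $k\ge2$, there is a nonempty compact convex set $C\subset Q$ on which no element of $X^*$ has a strict local minimizer of order $k$.*

*Proof* In both parts we use that a strict local minimizer of a convex function on a convex set is its only global minimizer.

(i) By Lemma 1.4(ii), Theorem 2.2 applies and gives $K$ and $f$. Put
$$\psi(x)=\sup_{\|w\|\le1}\big\{\langle w,x\rangle+\min_Kf_w\big\}.$$
This function is convex and $1$-Lipschitz, and $\psi\le f$ on $K$.

Let $\|v\|\le1$, and let $x$ minimize $f_v$ on $K$. Then $\psi_v\ge f_v(x)$ on $X$, with equality at $x$. So a strict local minimizer of order $k$ of $\psi_v$ on $Q$ would have to be $x$. Since $f_v\ge\psi_v$ on $K$, it would also be one for $f_v$ on $K$, a contradiction.

(ii) The set $Q$ is not a singleton. After a translation, we may assume that it contains a segment $[-e,e]$ with $e\ne0$. Choose $e^*\in X^*$ with $\langle e^*,e\rangle=1$, and put $Px=x-\langle e^*,x\rangle e$.

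The set $P(Q)$ is not $k$-liftable. Indeed, suppose that $\varphi$ and $s$ satisfy (3) on $P(Q)$, and consider on $Q$ the maps
$$x\mapsto\varphi(Px)+\langle e^*,x\rangle^2,\qquad x\mapsto s(Px)\circ P+2\langle e^*,x\rangle e^* .$$
For them, the left-hand side of (3) is at least $\|P(y-x)\|^k+\langle e^*,y-x\rangle^2$. Since $k\ge2$ and $Q$ is bounded, this dominates a positive multiple of $\|y-x\|^k$, contrary to the hypothesis.

Take $\lambda>0$ with $\lambda(1+\sup_Q|e^*|)\le\frac12$, and let $A$ be the closure of $\lambda P(Q)$. For $x\in Q$ and $|t|\le\frac12$, we have $|t-\lambda\langle e^*,x\rangle|\le1-\lambda$, and so $\lambda Px+te\in Q$. Hence $A+[-\frac12,\frac12]e\subset Q$.

The set $A$ is convex and not $k$-liftable, so Theorem 2.2 gives $K\subset A$ and $f$. Multiplying $f$ by a positive number and adding a constant, we may assume that $-\frac12\le f\le-\frac14$. Let $C\subset Q$ be the closed convex hull of the compact set $\{x\pm f(x)e:x\in K\}$. It is compact.

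Suppose that $u\in X^*$ has a strict local minimizer $z$ of order $k$ on $C$. As $z$ is the only global minimizer, $z=x+\sigma f(x)e$ for some $x\in K$ and $\sigma=\pm1$. Comparison with the different point $x-\sigma f(x)e$ shows that $\beta=\sigma\langle u,e\rangle>0$.

For $y\in K$ near $x$, the point $z_y=y+\sigma f(y)e$ is near $z$, and $P(z_y-z)=y-x$. Hence, for some $\alpha>0$,
$$\beta(f(y)-f(x))+\langle u,y-x\rangle\ge\alpha\|z_y-z\|^k\ge\alpha\|P\|^{-k}\|y-x\|^k .$$
This contradicts Theorem 2.2 for $v=-u/\beta$. □

## 3 Sufficient conditions

We start with liftable sets, for which no assumption on the space is needed.

**Theorem 3.1** *Let $A$ be closed and $k$-liftable with constant $L$. Let $f\in\mathcal F(A)$ and $\varepsilon>0$. Then there are $x\in A$ with $f(x)$ finite and $v\in X^*$ with $\|v\|\le2\varepsilon L$ such that*
$$f_v(y)\ge f_v(x)+\varepsilon\|y-x\|^k\qquad\forall y\in A.\tag{8}$$
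*In particular, $A$ has property $(S_k)$.*

*Proof* Let $\varphi$ and $s$ satisfy (3). The function $g=f-\varepsilon\varphi$ belongs to $\mathcal F(A)$. If $x$ minimizes $g_w$, then (3) gives (8) with $v=w+\varepsilon s(x)$. So it suffices to find $w$ with $\|w\|\le\varepsilon L$ such that $g_w$ attains its minimum.

Choose a decreasing sequence $\delta_n>0$ such that, with $\theta_n=2^{-nk}\delta_n$,
$$\sum_{n\ge1}\delta_n\le\varepsilon,\qquad L\operatorname{diam}(A)\sum_{m>n}\delta_m\le\theta_n .$$
Put $w_0=0$. Given $w_{n-1}$, let $x_n$ minimize $g_{w_{n-1}}-\delta_n\varphi$ up to an error $\theta_n$, and put $w_n=w_{n-1}+\delta_ns(x_n)$. By (3),
$$g_{w_n}(y)\ge g_{w_n}(x_n)+\delta_n\|y-x_n\|^k-\theta_n\qquad\forall y\in A.$$
The limit $w=\lim w_n$ satisfies $\|w\|\le\varepsilon L$ and
$$g_w(y)\ge g_w(x_n)+\delta_n\|y-x_n\|^k-2\theta_n\qquad\forall y\in A.\tag{9}$$
So $(x_n)$ is a minimizing sequence for $g_w$.

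Let $m>n$. Add (9) for the index $n$ and $y=x_m$ to (9) for the index $m$ and $y=x_n$. This gives $\delta_n\|x_m-x_n\|^k\le4\theta_n$, so $(x_n)$ is a Cauchy sequence. By lower semicontinuity, its limit minimizes $g_w$.

Property $(S_k)$ follows by applying the result to $f_{v_0}$ for an arbitrary $v_0$. □

The next lemma transfers growth from a subset to the whole constraint set.

**Lemma 3.2** *Let $f\in\mathcal F(Q)$ and $A\subset Q$, and let $x$ be a global strict minimizer of order $k$ of $f_v$ on $A$. Put*
$$E=\{w\in X^*:\inf_Af_w=\inf_Qf_w\}.$$
*Suppose that there is $r_0>0$ such that, for every $r\in(0,r_0]$ and every unit vector $u\in X$, some $h\in X^*$ satisfies*
$$v+h\in E,\qquad\|h\|\le r,\qquad\langle h,u\rangle\ge r/2 .$$
*Then $x$ is a global strict minimizer of order $k$ of $f_v$ on $Q$.*

*Proof* Let $\alpha$ be the growth constant on $A$. Choose $\gamma>0$ with $\gamma\le4^{1-k}\alpha$ and $\gamma(\operatorname{diam}Q)^{k-1}\le r_0$.

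For $y\in Q\setminus\{x\}$, put $\rho=\|y-x\|$, $r=\gamma\rho^{k-1}$ and $u=(y-x)/\rho$, and take the corresponding $h$. Then
$$f_{v+h}(y)\ge\inf_Af_{v+h}\ge f_{v+h}(x)+\inf_{t\ge0}(\alpha t^k-rt).$$
For $t\le\rho/4$, we have $\alpha t^k-rt\ge-r\rho/4$. For $t>\rho/4$, we have $rt\le\gamma4^{k-1}t^k\le\alpha t^k$. Consequently,
$$f_v(y)-f_v(x)\ge\langle h,y-x\rangle-\frac{r\rho}4\ge\frac\gamma4\rho^k .\qquad\square$$

We can now give the characterization for an arbitrary set constraint.

**Theorem 3.3** *A nonempty closed bounded set $Q$ has property $(S_k)$ if and only if it has property $(S)$ and is $k$-scattered. In particular, if $Q$ is compact or $X$ is reflexive, $(S_k)$ holds if and only if $Q$ is $k$-scattered.*

*Proof* For necessity, recall that $(S_k)$ implies $(S)$. If $Q$ is not $k$-scattered, the function of Theorem 2.2, extended by $+\infty$ outside $K$, violates $(S_k)$.

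For sufficiency, let $f\in\mathcal F(Q)$ and let $W$ be an open ball of $X^*$. Let $D$ be the set of $w\in W$ for which $f_w$ has a strong minimizer $x(w)$. By $(S)$, the set $D$ is dense in $W$. The map $x(\cdot)$ is continuous on $D$: if $w_m\to w$ in $D$, then $x(w_m)$ is a minimizing sequence for $f_w$, because $Q$ is bounded.

The closure of $x(D)$ has a nonempty relatively open $k$-liftable subset, which contains $x(w_0)$ for some $w_0\in D$. By continuity, there is an open ball $W_1\subset W$ centered at $w_0$ such that $x(D\cap W_1)$ is $k$-liftable. Let $A$ be the closure of $x(D\cap W_1)$.

We have $\inf_Af_w=\inf_Qf_w$ for $w\in D\cap W_1$. Both sides are Lipschitz in $w$, so the equality holds throughout $W_1$. By Theorem 3.1, there is $v\in W_1$ for which $f_v$ has a global strict minimizer of order $k$ on $A$. Since $W_1$ is a neighborhood of $v$, the hypothesis of Lemma 3.2 holds, and the lemma finishes the proof. □

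For convex sets, the condition $(S)$ is no longer needed separately, and countably many objectives can be treated at once.

**Theorem 3.4** *For a nonempty closed bounded convex set $Q$, the following are equivalent:*

(a) *Inequality (2) holds on $Q$ for some $L$; that is, $Q$ is $k$-liftable.*

(b) *$Q$ has property $(S_k)$.*

(c) *For every sequence $(f^n)$ in $\mathcal F(Q)$, there is a dense set of tilts $v$ for which every $f^n_v$ has a global strict minimizer of order $k$.*

(d) *For every convex $1$-Lipschitz $\psi:X\to\mathbb R$, some $\psi_v$ with $\|v\|\le1$ has a strict local minimizer of order $k$ on $Q$.*

*If $k\ge2$, they are also equivalent to:*

(e) *On every nonempty compact convex subset of $Q$, some element of $X^*$ has a strict local minimizer of order $k$.*

*If $Q$ is separable and (a) holds, then for each $f\in\mathcal F(Q)$ there is a dense set of tilts $v$ such that problem (1) has a global strict minimizer of order $k$ and all its local minimizers are strict of order $k$.*

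*Proof* Clearly (c) implies (b), and (b) implies (d) and (e). By Theorem 2.3, (d) implies (a), and so does (e) when $k\ge2$.

We prove that (a) implies (c). Since a common tilt can be absorbed into the $f^n$, it suffices to find arbitrarily small $v$. Normalize so that $\inf f^n=0$ for $n\ge1$. For a sequence $\mathbf x=(x_n)$ in $Q$, put
$$T\mathbf x=\sum_{n\ge1}2^{-n}x_n\in Q,\qquad G(\mathbf x)=\sum_{n\ge1}2^{-n}f^n(x_n).$$
Let $g$ be the lower semicontinuous hull on $Q$ of $z\mapsto\inf\{G(\mathbf x):T\mathbf x=z\}$. Then $g\in\mathcal F(Q)$ and $g(T\mathbf x)\le G(\mathbf x)$. Moreover, $\inf g_v=\sum2^{-n}\inf f^n_v$ for every $v$.

By Theorem 3.1, there are an arbitrarily small $v$, a point $z_0$ and $\alpha>0$ such that $g_v(z)\ge\inf g_v+\alpha\|z-z_0\|^k$ on $Q$. Writing $\Delta_n=f^n_v-\inf f^n_v$, we obtain
$$\sum_{n\ge1}2^{-n}\Delta_n(x_n)\ge\alpha\|T\mathbf x-z_0\|^k\qquad\text{for all }\mathbf x .$$
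Fix $n$, points $y,y'\in Q$, and $\eta>0$. Apply this inequality to two sequences whose $n$th terms are $y$ and $y'$, and whose other terms coincide and satisfy $\Delta_j(x_j)\le\eta$. Adding the two inequalities and letting $\eta\to0$ gives
$$2^{-n}\big(\Delta_n(y)+\Delta_n(y')\big)\ge\alpha\,2^{1-k}\,2^{-nk}\|y-y'\|^k .$$
So the minimizing sequences of $f^n_v$ are Cauchy, and the minimum is attained at some $y'$. The same inequality then gives growth of order $k$ at $y'$.

For the last assertion, apply (c) to $f$ and to the proper functions among the $f+I_B$. Here $B$ runs over the closed balls with rational radius and center in a countable dense subset of $Q$. A local minimizer $x$ of $f_v$ minimizes $f_v+I_B$ for one of these balls containing $x$ in its interior. So $x$ is the strict minimizer of order $k$ of that function. □

In finite dimension, no intermediate behavior is possible.

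**Theorem 3.5** *Let $Q\subset\mathbb R^n$ be nonempty and compact.*

(i) *Suppose that $Q$ is a countable union of $k$-liftable sets. Then, for every $f\in\mathcal F(Q)$ and Lebesgue almost every $v$, all local minimizers of $f_v$ are strict of order $k$.*

(ii) *Otherwise, there is $f\in\mathcal F(Q)$ such that no $f_v$ has a strict local minimizer of order $k$.*

*Proof* Part (ii) follows from Lemma 1.4 and Theorem 2.2. For (i), we use the Euclidean norm and write $|\cdot|$ for Lebesgue measure. Call $v$ *good* for $f$ on a set if $f_v$ has a global strict minimizer of order $k$ on that set.

*Step 1.* Let $A$ be compact and $k$-liftable with constant $L$, and let $f\in\mathcal F(A)$. We show that almost every tilt is good for $f$ on $A$. For fixed $\varepsilon$, the tilts for which (8) holds at some $x$ form a closed set. So the good tilts form a measurable set.

Fix $v_0$ and $r>0$, and put $\varepsilon=r/L$. Choose increasing finite sets $F_m\subset\operatorname{dom}f$ such that the points $(y,f(y))$ with $y\in\bigcup F_m$ are dense in the graph of $f$ over its domain.

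For $x\in F_m$, let $W_x$ be the set of $w\in B(v_0,r)$ such that $x$ minimizes $f_w-\varepsilon\varphi$ on $F_m$. These Borel sets cover $B(v_0,r)$. If $v\in W_x+\varepsilon s(x)$, then (3) shows that (8) holds for all $y\in F_m$, so $x$ is the only minimizer of $f_v$ on $F_m$. The translates $W_x+\varepsilon s(x)$ are therefore pairwise disjoint. Their union $V_m\subset B(v_0,2r)$ satisfies $|V_m|\ge|B(v_0,r)|$.

It follows that the set of tilts belonging to infinitely many $V_m$ has measure at least $|B(v_0,r)|$. Let $v$ be such a tilt, and let $x$ be a cluster point of the corresponding minimizers. By lower semicontinuity, (8) holds for $y\in\bigcup F_m$. By density in the graph, it holds for all $y\in A$.

Thus the good tilts occupy at least the fraction $2^{-n}$ of every ball. By Lebesgue's density theorem, their complement is null.

*Step 2.* Write $Q=\bigcup A_j$ with each $A_j$ compact and $k$-liftable. Let $f\in\mathcal F(Q)$, and discard the $A_j$ that miss $\operatorname{dom}f$. The closed sets
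$$E_j=\{w:\min_{A_j}f_w=\min_Qf_w\}$$
cover $\mathbb R^n$. By Step 1, almost every $v$ is, for some $j$, both a density point of $E_j$ and good for $f$ on $A_j$.

The cap $\{h:\|h\|\le r,\ \langle h,u\rangle\ge r/2\}$ occupies a positive fraction of the ball of radius $r$, independent of $r$ and of the unit vector $u$. So the hypothesis of Lemma 3.2 holds at a density point. Hence almost every $v$ is good for $f$ on $Q$.

Finally, apply this to the countably many proper functions $f+I_B$, as at the end of the proof of Theorem 3.4. □

**Remark 3.6** (1) Property $(S)$ cannot be omitted from Theorem 3.3. The finitely supported sequences of zeros and ones form a closed discrete subset of $c_0$, which is $k$-scattered for every $k$. No linear functional has a strong minimizer on it, because changing a remote coordinate changes the value arbitrarily little.

(2) The results cover the problem of Jiménez and Novo (2008), with feasible set $M=\{x\in Q:g(x)\in-\mathcal K\}$, whenever $g$ is continuous, the cone $\mathcal K$ is closed, and $f\in\mathcal F(Q)$ is finite somewhere on $M$. Indeed, $f+I_M$ then belongs to $\mathcal F(Q)$. No constraint qualification is needed.

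(3) Let $k$ be an integer in the situation of Theorem 3.5(i). For almost every $v$, a point $x$ of $M\cap\operatorname{dom}f$ is a local minimizer of $f_v$ on $M$ if and only if the lower Studniarski derivative of order $k$ of $f_v+I_M$ at $x$ is positive in every nonzero direction. This follows from Theorem 3.5 and Studniarski (1986, Theorem 2.1).

## 4 Examples

The first example recovers the case of the whole space. The other three depend on the constraint set.

**Example 4.1** Let $k\ge2$. *The closed unit ball of $X$ has $(S_k)$ if and only if $X$ has an equivalent norm with modulus of convexity of power type $k$.* For $k=2$, compare Wang (2026).

For such a norm there is $c>0$ with
$$\|y\|^k\ge\|x\|^k+\langle j,y-x\rangle+c\|y-x\|^k$$
for all $x,y$ and all subgradients $j$ of $\|\cdot\|^k$ at $x$ (Xu 1991). So bounded sets are $k$-liftable.

Conversely, let $\varphi$ satisfy (3) on the unit ball. Put $L'=2L+2$ and
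$$\psi(x)=\varphi(x)+\varphi(-x)-2\varphi(0)+2\|x\| .$$
On the ball, $\psi$ is even, convex and $L'$-Lipschitz, with $\psi(0)=0$ and $\psi\ge2\|\cdot\|$. So $U=\{\psi\le1\}$ is the unit ball of an equivalent norm, and $\|x\|\le\frac12$ on $U$.

For $x,y\in U$ with midpoint $m$, inequality (3) gives $\psi(m)\le1-L't$, where $t=2^{1-k}\|x-y\|^k/L'\le1$. Hence $(1+t)m\in U$, and the new norm of $m$ is at most $1-t/2$.

**Example 4.2** Let $Q\subset\mathbb R^n$ be compact, with packing dimension $\dim_PQ$.

- *Property $(S_k)$ holds if $k\ge2$ or $k>1+\dim_PQ$.*
- *It fails if $k<1+\frac1n\dim_PQ$.*
- *Property $(S_1)$ holds if and only if $Q$ is countable.*

For $n=1$, the threshold is therefore $1+\dim_PQ$. On the middle-third Cantor set it is $1+\log2/\log3$.

Recall that $\dim_PQ$ is the infimum, over countable covers of $Q$ by bounded sets, of the supremum of their upper box dimensions (Falconer 2003). By Theorem 3.3 and Lemma 1.4, it suffices to study one $k$-liftable set $A$.

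Adding (3) for $(x,y)$ and for $(y,x)$ gives $\|s(y)-s(x)\|\ge2\|y-x\|^{k-1}$ for $x\ne y$. Since $s$ is bounded, a $\delta$-separated subset of $A$ has $O(\delta^{-n(k-1)})$ points. So $A$ has upper box dimension at most $n(k-1)$, and $A$ is finite if $k=1$. In particular, a nondegenerate segment is not $k$-liftable for $k<2$.

In the other direction, singletons are liftable, and for $k\ge2$ the squared Euclidean norm lifts every bounded set. Suppose that $A$ has positive diameter and upper box dimension less than $k-1$. Put $\delta_j=2^{-j}\operatorname{diam}A$, and choose $\delta_j/4$-nets $N_j$ of $A$ with $\sum_j\delta_j^{k-1}\#N_j<\infty$. Define
$$\varphi(x)=\sum_{j\ge1}\delta_j^{k-1}\sum_{z\in N_j}\big(\|x-z\|-\delta_j/4\big)_+ .$$
Let $s(x)$ be the corresponding sum of subgradients, taking the zero subgradient for every term that vanishes at $x$. Then $s$ is bounded, and each term contributes nonnegatively to the left-hand side of (3).

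Given $x\ne y$ in $A$, choose $j$ with $\delta_j<\|y-x\|\le2\delta_j$, and $z\in N_j$ with $\|x-z\|\le\delta_j/4$. This term alone contributes at least $\delta_j^k/2\ge2^{-k-1}\|y-x\|^k$. So $A$ is $k$-liftable.

**Example 4.3** Let $Q$ be the set of Borel probability measures on $[0,1]^d$, $d\ge1$. It is a compact convex subset of the Lipschitz-free space over the cube. The induced distance is $W_1$, and the tilts are the Lipschitz functions modulo constants (Weaver 2018). *This set has $(S_k)$ if and only if $k\ge2$.*

Thus, in every dimension, a proper lower semicontinuous functional on $Q$ can be perturbed by $\mu\mapsto\int V\,d\mu$, with $V$ of arbitrarily small Lipschitz constant, so that it grows at least like $W_1^2$ at each local minimizer.

Since $Q$ contains a segment, we only have to show that it is $2$-liftable. For $j\ge0$, let $\chi_z$ be the multilinear hat functions of the grid of mesh $2^{-j}$, which has $N_j=(2^j+1)^d$ nodes $z$. Put
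$$a_z(\mu)=\frac1{N_j}+\int\chi_z\,d\mu,\qquad\varphi_j(\mu)=\sum_za_z(\mu)\log a_z(\mu),\qquad s_j(\mu)=\sum_z\log a_z(\mu)\,\chi_z .$$
We have $\sum_za_z=2$ and $|\log a_z|\le\log N_j$. So the Lipschitz constant of $s_j(\mu)$ is at most $2\sqrt d\,2^j\log N_j$.

Let $b_j=\sum_z|a_z(\nu)-a_z(\mu)|$. Pinsker's inequality, applied to the probability vectors $a(\nu)/2$ and $a(\mu)/2$, gives
$$\varphi_j(\nu)-\varphi_j(\mu)-\int s_j(\mu)\,d(\nu-\mu)=\sum_za_z(\nu)\log\frac{a_z(\nu)}{a_z(\mu)}\ge\frac{b_j^2}4 .$$

Let $u$ be $1$-Lipschitz with $u(0)=0$. Let $u_j$ be its interpolant on the $j$th grid, and put $u_{-1}=0$. Then $u_j\to u$ uniformly, and $u_j-u_{j-1}$ is a combination of the hat functions of that grid with coefficients at most $3\sqrt d\,2^{-j}$ in absolute value. Hence $W_1(\mu,\nu)\le3\sqrt d\sum_j2^{-j}b_j$.

Take $\varphi=\sum_j2^{-3j/2}\varphi_j$ and $s=\sum_j2^{-3j/2}s_j$. Both series converge, and $s$ is bounded in the Lipschitz norm. By the Cauchy–Schwarz inequality,
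$$W_1(\mu,\nu)^2\le9d\Big(\sum_j2^{-j/2}\Big)\sum_j2^{-3j/2}b_j^2 .$$
This proves (3), up to a positive factor.

**Example 4.4** In $X=L^1(0,1)$, consider the closed bounded convex set
$$Q=\Big\{u\ge0:\ \int u=1,\ \int u\log u\le1\Big\}.$$
*This set has $(S_k)$ if and only if $k>2$.*

The failure at $k=2$ is not detected by martingales. Pinsker's inequality shows that every finitely valued martingale $(M_i)$ in $Q$ satisfies $\sum_i\mathbb E\|M_i-M_{i-1}\|^2\le2$. It also shows that the entropy is a bounded strongly convex function on $Q$.

*Orders $k=2+\theta$ with $\theta>0$.* Define $\Psi$ on $[0,\infty)$ by $\Psi(0)=\Psi'(0)=0$ and
$$\Psi''(t)=\frac1{(e+t)\log^{1+\theta}(e+t)} .$$
Put $\varphi(u)=\int\Psi(u)$ and $s(u)=\Psi'(u)$. Then $\|s(u)\|_\infty\le1/\theta$.

Let $x,y\in Q$ with $\delta=\|y-x\|>0$, and put $m=e+x+y$. Since $m/(e+2)\in Q$, we have $\int m\log m\le13$. As $\Psi''$ is decreasing, the left-hand side $D$ of (3) satisfies
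$$2D\ge\int\frac{(y-x)^2}{m\log^{1+\theta}m}.$$
Let $E=\{\log m\le26/\delta\}$. The integral of $|y-x|\le m$ outside $E$ is at most $\delta/2$. Therefore
$$\frac{\delta^2}4\le\Big(\int_E|y-x|\Big)^2\le2D\int_Em\log^{1+\theta}m\le26\,D\Big(\frac{26}\delta\Big)^\theta .$$
So $D$ dominates a positive multiple of $\delta^k$, and $Q$ is $k$-liftable.

*Order $k=2$.* Fix an integer $J\ge1$, and put $n=2^J$ and $\kappa=1/(8Jn^2)$. Define $t_0=3$ and
$$t_i=t_{i-1}\big(1+2^j/n\big)\qquad\text{for }(j-1)n<i\le jn,\quad j=1,\dots,J .$$
Let $g_i=t_i-t_{i-1}$. For $i$ in the $j$th block, we have $\log t_i\le2^{j+1}$ and $t_i/g_i\le2n/2^j$. Hence
$$\sum_{i=1}^{Jn}\frac{2\kappa}{g_i}\,t_i\log t_i\le8\kappa Jn^2=1.\tag{10}$$

For each $i$, take two intervals of length $\kappa/g_i$, placing all of them consecutively in $(0,1)$. This is possible by (10). Define $(\xi,\xi')=(t_{i-1},t_i)$ on the first interval and $(\xi,\xi')=(t_i,t_{i-1})$ on the second.

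Let $\ell$ be the total length used, and let $I$ be the integral of $\xi$ over these intervals. By (10), $3\ell\le I\le1$. On the rest of $(0,1)$, put $\xi=\xi'=(1-I)/(1-\ell)\in[0,1]$. Then $\xi$ and $\xi'$ are equally distributed, and they belong to $Q$ by (10).

Let $\bar\xi$ be obtained by averaging $\xi'$ over the level sets of $\xi$. The integral of $\xi'-\xi$ over $\{\xi=t_i\}$ is $\kappa-\kappa=0$ for $0<i<Jn$, and it is $\pm\kappa$ for the two extreme indices. Thus
$$\|\xi'-\xi\|=2\kappa Jn,\qquad\|\bar\xi-\xi\|=2\kappa .$$

All the lengths are rational, so $\xi$ and $\xi'$ are constant on the cells of a partition of $(0,1)$ into equal intervals. Let $\pi$ be a uniformly random permutation of the cells, and put $Y=\xi\circ\pi$ and $Z=\xi'\circ\pi$. These random vectors in $Q$ have the same law. Averaging over the permutations that preserve $\xi$ gives $\mathbb E(Z|Y)=\bar\xi\circ\pi$.

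Inequality (2) with $k=2$ would therefore require
$$L\ge\frac{(2\kappa Jn)^2}{2\kappa}=\frac J4$$
for every $J$. So $Q$ is not $2$-liftable. By Lemma 1.4(i) and Theorem 3.4, $(S_k)$ fails for all $k\le2$.

## Conclusions

On a closed bounded convex set, small linear perturbations produce strict minimizers of order $k$ for all objectives exactly when inequality (2) holds. The same inequality, in hereditary local form and together with property $(S)$, settles the case of an arbitrary closed bounded set. It can be proved by exhibiting one function and disproved by exhibiting finite Markov chains, with no computation of tangent cones or derivatives.

In infinite dimension, our results give a dense set of perturbations and make no claim about its measure. For compact subsets of $\mathbb R^n$ with $n\ge2$, the criterion is exact, but the two bounds in terms of packing dimension in Example 4.2 do not in general coincide.
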